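\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\preuve}{\noindent\textit{Proof -~}}
\newcommand{\findemo}{\hfill$\Box$\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\begin{center}
{\Large\bf Regularized bilevel problems under a random linear cost:\\[2pt]
the worst error exponent is $1/n$ up to a logarithm}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

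\begin{abstract}
An ill-posed bilevel problem can be regularized by adding $\eps$ times the square of the leader's objective to the follower's cost. We estimate the resulting error without any Hoffman-type assumption, for almost every linear perturbation of the follower's cost. The feasible sets are compact, the data are continuous and convex in the $n$ variables of the follower, and the leader's objective is positive and Lipschitz in these variables. The error is then $o(\eps^\beta)$ for every $\beta<1/n$. Our main result is that this dependence on the dimension is real. For large $n$, a construction of Nikodym type gives problems whose error is at least $\eps^{45(\log_2n)/n}$ for almost every perturbation in a cube and all small $\eps$. The linear rate fails by a power for every $n\ge2$. Outside a set of perturbations of small measure, these examples can be realized with any finite smoothness on a cube of leader decisions. With semialgebraic feasible sets and data of class $C^{p+2}$, where $p$ is the number of leader variables, the rate is linear.
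\end{abstract}

\section{Introduction}

In a bilevel problem a leader takes a decision and a follower replies by minimizing a cost that depends on it. If the follower has several optimal replies, the leader's payoff is not determined and the problem is ill-posed. The pessimistic formulation credits the leader with the worst of these replies. It is hard to handle directly; see \cite{SZ} for a review of methods.

Molodtsov \cite{Mo} proposed to add a small multiple of the leader's objective $f$ to the follower's cost; see also \cite{LM}. Bergounioux and Haddou \cite{BH} add $\eps f^2$. For convex data this makes the leader's payoff single-valued and continuous. The optimal value tends to the pessimistic one as $\eps\to0$, and the practical question is how small $\eps$ must be.

The available answers rest on error bounds for the lower level. In \cite{BH} the error is estimated under a Hoffman-type hypothesis, and the rate $o(\eps^\beta)$ for all $\beta<1$ is stated under quadratic growth. Finding usable conditions for a nonlinear lower level is left open there. Related penalty estimates \cite{FT,KKWN} need similar hypotheses. No rate can hold for all problems, because a very flat cost makes the convergence arbitrarily slow. We therefore ask what happens for almost all problems.

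We consider the family
$$(\mathcal P^\xi)\quad\left\{\begin{array}{l}\max f(y,x)\\ y\in K,\ x\in\cS(y,\xi),\end{array}\right.
\qquad \cS(y,\xi)=\argmin\{h(y,x)-\ip{\xi}{x}\mid x\in C\},$$
indexed by $\xi\in\R^n$. Throughout, $K\subset\R^p$ and $C\subset\R^n$ are nonempty and compact, and $C$ is convex. The functions $f$ and $h$ are continuous on $K\times C$ and convex in $x$, and $f$ is positive and $L$-Lipschitz in $x$ for some $L>0$. The optimistic and pessimistic values are
$$V^+(\xi)=\max_{y\in K}\ \max_{x\in\cS(y,\xi)}f(y,x),\qquad
V^-(\xi)=\sup_{y\in K}\ \min_{x\in\cS(y,\xi)}f(y,x).$$
When $h$ is replaced by $h+\eps f^2$ the two values coincide, and we call their common value $V_\eps(\xi)$. Let $Q=[0,1)^n$.

\begin{theo}\label{main}
\begin{enumerate}
\item[(i)] For every problem and almost every $\xi$, we have $V^+(\xi)=V^-(\xi)$ and
$V^-(\xi)-V_\eps(\xi)=o(\eps^\beta)$ for all $\beta<1/n$. If $n=1$ the error is $O(\eps)$.
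\item[(ii)] For every $n\ge2$ there are $\gamma<1$ and a problem such that, for almost every $\xi\in Q$,
\begin{equation}\label{slow}
V^-(\xi)-V_\eps(\xi)\ge\eps^{\gamma}\qquad\mbox{for all sufficiently small }\eps>0 .
\end{equation}
For all large $n$ one can take $\gamma\le45(\log_2n)/n$. In these problems $C$ is the unit ball, $f$ and $h$ are affine in $x$ and in $y$ separately, and $K$ is compact but not convex.
\item[(iii)] Let $r\ge1$ be an integer and $\eta>0$. With the same $n$, $\gamma$ and $C$, there is a problem on $K=[0,1]^p$, $p=4n(2n+1)(r+1)$, with data of class $C^r$ and affine in $x$, for which \eqref{slow} holds for all $\xi\in Q$ outside a set of measure at most $\eta$.
\item[(iv)] If $K$ and $C$ are semialgebraic, and $h$ is $C^{p+2}$ and $f$ is $C^2$ near $K\times C$, then $V^-(\xi)-V_\eps(\xi)=O(\eps)$ for almost every $\xi$.
\end{enumerate}
\end{theo}

Parts (ii) and (iii) are the main contribution. Together with (i), they place the worst almost sure exponent between $1/n$ and $O((\log n)/n)$. They also show that the nearly linear rate of \cite{BH} holds almost surely for all problems exactly when $n=1$. The obstruction is not peculiar to this regularization: it affects every method that knows the follower's cost only approximately (Remark \ref{anymethod}).

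Nothing of the kind occurs at a single level. If $K$ is one point, Alexandrov's theorem gives quadratic growth for almost every $\xi$ in every dimension. Random linear costs are likewise known to make discrete problems well conditioned \cite{BV}. The leader, however, chooses $y$ after seeing $\xi$ and can steer the follower to a degenerate problem.

Generic equality of the optimistic and pessimistic values is known for bimatrix games \cite{vSZ}. A random linear term makes a smooth lower level nondegenerate at almost every leader decision \cite{JLBHZ}, but small perturbations cannot do so at every decision \cite{JLBHZ,JHHZ}. The examples of \cite{BBST,BLPV} show how badly an individual bilevel problem can behave. We know of no earlier lower bound of the form \eqref{slow} that survives a random linear perturbation.

The geometry behind (ii) is that of Nikodym's set \cite{Ni}, a set of full measure in the square in which each point lies on a line that otherwise misses the set. We focus rays by means of the digits of their slopes, as in constructions of Besicovitch sets \cite{Ke}. We then iterate in a self-affine way, as is done for point--line configurations in \cite{LZ}. Two further things are needed here. The complement of the Nikodym set must be filled with rays in a compatible order, so that the conclusion holds almost everywhere. Moreover, about $n/\log n$ dyadic scales must be gained each time the admissible angle is divided by a constant.

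Section 2 collects the properties of the penalized problem. Section 3 proves (i) and (iv), and Section 4 proves (ii) and (iii).

\section{The penalized problem}

For $\eps>0$ set
$$\cS_\eps(y,\xi)=\argmin\{h(y,x)-\ip\xi x+\eps f^2(y,x)\mid x\in C\},$$
and let $\cS_0=\cS$. The first lemma is essentially contained in \cite{BH}.

\begin{lemme}\label{basic}
For $\eps>0$ the function $f(y,\cdot)$ takes a single value $\varphi_\eps(y,\xi)$ on $\cS_\eps(y,\xi)$. This value is continuous in $(y,\xi)$, nonincreasing in $\eps$, and at most $\min_{\cS(y,\xi)}f(y,\cdot)$.
\end{lemme}
\preuve If two minimizers had different values of $f$, their midpoint would be strictly better, since $f$ is convex and positive and the square is strictly convex. Continuity follows because $\cS_\eps$ has a closed graph and $C$ is compact. Let $\eps>\eps'\ge0$, $x\in\cS_\eps(y,\xi)$ and $x'\in\cS_{\eps'}(y,\xi)$. Adding the two optimality inequalities gives $(\eps-\eps')(f^2(y,x)-f^2(y,x'))\le0$. \findemo

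Thus $V_\eps(\xi)=\max_y\varphi_\eps(y,\xi)$, and a maximizer guarantees the leader at least $V_\eps(\xi)$ in the original problem.

We shall also use inexact replies. Let $\cS^\delta(y,\xi)$ be the set of $x\in C$ whose cost $h(y,x)-\ip\xi x$ is within $\delta$ of the minimum. Define $V^{\pm,\delta}$ as $V^\pm$ with $\cS^\delta$ in place of $\cS$. All these values are semicontinuous in $\xi$, hence measurable. With $\bar f=\max f$ we have $\cS_\eps\subset\cS^{\eps\bar f^2}$, so
\begin{equation}\label{chain}
V^{-,\eps\bar f^2}\le V_\eps\le V^-\le V^+\le V^{+,\delta}.
\end{equation}

In our examples the penalized reply has a simple description.

\begin{lemme}\label{ball}
Let $C$ be the Euclidean unit ball. Suppose that, for a given $y$, we have $h(y,x)=\ip zx$ and $f(y,x)=a+\ip cx\ge1$ on $C$. Then every $x\in\cS_\eps(y,\xi)$ satisfies
\begin{equation}\label{kkt}
\xi=z+sc+\mu x\qquad\mbox{with }s\ge\eps,\quad \mu\ge0,\quad |x|\le1 .
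\end{equation}
\end{lemme}
\preuve This is the first order condition, with $s=2\eps f(y,x)$. \findemo

\section{Error estimates}

\subsection{Error estimates without a Hoffman hypothesis}

The relevant dimension is the number of linear forms through which $f$ depends on $x$. For $1\le k\le n$ consider the condition

\medskip
\noindent$(\mathcal H_k)$\quad There is a $k$-dimensional subspace $F\subset\R^n$ such that each $f(y,\cdot)$ has, at each point of $C$, a subgradient in $F$ of norm at most $L$.

\medskip
\noindent A convex $L$-Lipschitz function on $C$ extends to one on $\R^n$, so $(\mathcal H_n)$ always holds. Let $D$ be the diameter of $C$. The next proof sorts points by a direction of monotonicity, a device from the classical theory of derivates \cite[Ch.~IX]{Sa}.

\begin{theo}\label{upper}
Assume $(\mathcal H_k)$. There is a constant $A$, depending only on $k,L,D,\bar f$, such that for every translate $Q'$ of $Q$ and all $\eps,\delta\in(0,1]$,
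$$\int_{Q'}(V^+-V_\eps)\le A\sqrt n\,\eps^{1/k},\qquad
\int_{Q'}(V^{+,\delta}-V^{-,\delta})\le A\sqrt n\,\delta^{1/(k+1)} .$$
\end{theo}
\preuve Fix $\eta\in(0,1]$ and an $\eta$-net $\mathcal E$ of the unit sphere of $F$ with $O_k(\eta^{1-k})$ elements. For $e\in\mathcal E$, let $T_e$ be the set of $(y,x)$ at which $f(y,\cdot)$ has a subgradient $g$ with $|g|\le L$ and $\big|g-|g|e\big|\le\eta|g|$. These sets are compact and cover $K\times C$. For $(y,x)\in T_e$ and $x'\in C$,
\begin{equation}\label{drop}
\Delta:=f(y,x)-f(y,x')\le L\max\{\ip e{x-x'},0\}+\eta LD .
\end{equation}
For $\delta\ge0$ define
$$W_e(\xi)=\sup\{f(y,x)\mid (y,x)\in T_e,\ x\in\cS^\delta(y,\xi-se)\mbox{ for some }s\ge0\},$$
with $\sup\emptyset=0$. Bounding $s$ shows that $W_e$ is an increasing limit of upper semicontinuous functions. It takes values in $[0,\bar f]$ and is nondecreasing in the direction $e$. Moreover $V^{+,\delta}\le\max_eW_e$. The projection of $Q'$ on $e^\perp$ has volume at most $\sqrt n$. Integration along lines therefore gives, for $\sigma>0$,
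\begin{equation}\label{shift}
\int_{Q'}\big(W_e(\xi)-W_e(\xi-\sigma e)\big)\,d\xi\le\sqrt n\,\bar f\sigma .
\end{equation}

First take $\delta=0$ and $\sigma=4\eps\bar fL$. Let $(y,x)\in T_e$ with $x\in\cS(y,\xi-se)$ and $s\ge\sigma$, and let $x'\in\cS_\eps(y,\xi)$. If $\Delta\ge0$, the two optimality inequalities give
$$s\ip e{x-x'}\le\eps\big(f^2(y,x)-f^2(y,x')\big)\le2\eps\bar f\Delta .$$
By \eqref{drop}, $\Delta\le\Delta/2+\eta LD$. Hence $V_\eps(\xi)\ge W_e(\xi-\sigma e)-2\eta LD$ for each $e$, and
\begin{equation}\label{pointwise}
V^+(\xi)-V_\eps(\xi)\le2\eta LD+\sum_{e\in\mathcal E}\big(W_e(\xi)-W_e(\xi-\sigma e)\big).
\end{equation}
The first estimate follows from \eqref{shift} with $\eta=\eps^{1/k}$.

Now let $\delta>0$ and $\sigma>0$. If $x\in\cS^\delta(y,\xi-se)$ with $s\ge\sigma$, and $x'\in\cS^\delta(y,\xi)$, then $s\ip e{x-x'}\le2\delta$. By \eqref{drop},
$$V^{-,\delta}(\xi)\ge W_e(\xi-\sigma e)-2L\delta/\sigma-\eta LD .$$
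We conclude as before, with $\eta=\delta^{1/(k+1)}$ and $\sigma=\eta^k$. \findemo

\begin{cor}\label{ae}
Assume $(\mathcal H_k)$. For almost every $\xi$ we have $V^+(\xi)=V^-(\xi)$,
$$V^+(\xi)-V_\eps(\xi)=o(\eps^\beta)\quad\mbox{for all }\beta<1/k,$$
$$V^{+,\delta}(\xi)-V^{-,\delta}(\xi)=o(\delta^\beta)\quad\mbox{for all }\beta<1/(k+1).$$
If $k=1$, then $V^+(\xi)-V_\eps(\xi)=O(\eps)$ for almost every $\xi$.
\end{cor}
\preuve For $\beta<1/k$ the series $\sum_j2^{j\beta}(V^+-V_{2^{-j}})$ is locally integrable, so its terms tend to zero almost everywhere. Monotonicity in $\eps$ gives the first rate, and the second is obtained in the same way. Then $V^+=V^-$ almost everywhere by \eqref{chain}. If $k=1$, the unit sphere of $F$ has two points and \eqref{pointwise} holds with $\eta=0$. The last claim follows since a monotone function on a line is differentiable almost everywhere. \findemo

This proves Theorem \ref{main}(i).

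\subsection{Error estimates under a smoothness assumption}

Here we apply Sard's theorem to the optimality system, as is done for complementarity constraints in \cite{SS}. The theorem says that a $C^q$ map from an $N$-dimensional manifold to $\R^n$ has a null set of critical values if $q\ge\max\{1,N-n+1\}$.

\begin{theo}\label{sard}
Assume that $K$ and $C$ are semialgebraic, and that $h$ is $C^{p+2}$ and $f$ is $C^2$ near $K\times C$. Then $V^+(\xi)-V_\eps(\xi)=O(\eps)$ for almost every $\xi$.
\end{theo}
\preuve Let $\mathcal N$ be the set of pairs $(x,\nu)$ with $x\in C$ and $\nu$ in the normal cone to $C$ at $x$. It is the image of $\R^n$ under $w\mapsto(\Pi_Cw,w-\Pi_Cw)$, where $\Pi_C$ is the projection on $C$. So $K\times\mathcal N$ is semialgebraic of dimension at most $p+n$. It is therefore a finite union of smooth manifolds of at most that dimension \cite{BCR}.

The map $\Phi(y,x,\nu)=\nabla_xh(y,x)+\nu$ is $C^{p+1}$. Hence almost every $\xi$ is a regular value of its restriction to each of these manifolds. Fix such a $\xi$ and a pair $(y,x)$ attaining $V^+(\xi)$. Then $\Phi(y,x,\nu)=\xi$ for some normal vector $\nu$. On the manifold containing $(y,x,\nu)$, the implicit function theorem gives a solution $(y_\eps,x_\eps,\nu_\eps)$ of $\Phi+\eps\nabla_x(f^2)=\xi$ at distance $O(\eps)$. By convexity $x_\eps\in\cS_\eps(y_\eps,\xi)$. Thus $V_\eps(\xi)\ge f(y_\eps,x_\eps)\ge V^+(\xi)-O(\eps)$. \findemo

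By \eqref{chain}, this proves Theorem \ref{main}(iv).

\section{Lower bounds}

By Lemma \ref{ball}, a leader decision may be pictured as a ray with origin $z$, unit direction $c$ and height $a$. The leader earns $a+1$ when $\xi$ lies on the ray, and less when it lies off the ray. Penalization removes an initial piece of the ray, of length at least $\eps$. We shall attach a ray to each point of $Q$ in such a way that the heights grow along the rays much faster than linearly.

\subsection{Preliminary results}

Let $n\ge2$ and $\theta=1/32$. We write $\xi=(t,u)$ and $\xi'=(t',u')$ in $\R\times\R^{n-1}$, and call the first coordinate time. For $v\in\R^{n-1}$ and $\rho>0$ consider the convex cone
$$\Gamma(v,\rho)=\{(t,u)\mid t\ge0,\ |u-tv|_\infty\le\rho t\}.$$

A \emph{cone system of exponent} $\gamma_0\in(0,1)$ consists of the following data:
\begin{itemize}
\item a number $\tau\in(0,1)$;
\item a finite totally ordered alphabet, with weights $w_b\in(0,\theta^2]$ of sum less than $1$;
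\item for each $\xi\in Q$, a slope $v(\xi)$ with $|v(\xi)|_\infty\le1$, and letters $\ell_1(\xi),\ell_2(\xi),\dots$
\end{itemize}
We write $\ell^i=(\ell_1,\dots,\ell_i)$, order such words lexicographically, and put $\lambda_i(\xi)=\prod_{j\le i}w_{\ell_j(\xi)}$. We require two properties.
\begin{enumerate}
\item[(a)] If $\xi,\xi'\in Q$, $i\ge1$ and $\xi'-\xi\in\Gamma(v(\xi),\theta^i/3)$, then $\ell^i(\xi')\ge\ell^i(\xi)$. The inequality is strict if $t'-t\ge\tau^i$.
\item[(b)] For almost every $\xi\in Q$, we have $\lambda_N(\xi)\ge\tau^{\gamma_0N}$ for all large $N$.
\end{enumerate}

Put $\rho_i=\theta^i/(12\sqrt n)$. Let $|v|_\infty\le1$ and $c=(1,v)/|(1,v)|$. The time coordinate of $c$ is at least $1/\sqrt n$. A point $(t,u)$ within $\rho_i$ of $c$ has $t\ge1/(2\sqrt n)$ and $|u-tv|_\infty\le2\rho_i$. Hence
\begin{equation}\label{cap}
|(t,u)-c|\le\rho_i\quad\Longrightarrow\quad (t,u)\in\Gamma(v,\theta^i/3)\ \mbox{ and }\ t\ge\frac1{2\sqrt n}.
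\end{equation}

\begin{prop}\label{rays}
Suppose that a cone system of exponent $\gamma_0$ exists, and let $\gamma_0<\gamma<1$. There is a compact set $\cA\subset[-1,1]^{2n+1}$ of triples $(z,c,a)$ with $|c|=1$ and $a\ge0$, containing a triple $(\xi,c(\xi),a(\xi))$ for each $\xi\in Q$, with the following property. For almost every $\xi\in Q$ and all sufficiently small $\eps$, if $(z,c,a)$ is within $\eps^2$ of $\cA$ and \eqref{kkt} holds, then
$$a+\ip cx\le a(\xi)+1-\eps^\gamma .$$
\end{prop}
\preuve Let $\alpha=\theta^2/(576n)$, so that $\rho_i^2/2=2\alpha\theta^{2i-2}$. We attach closed intervals to words, starting from $[0,\alpha]$ for the empty word. Inside the interval $I$ of a word, we place in increasing order one interval of length $w_b|I|$ for each next letter $b$. Since the weights have sum less than $1$, we can separate these intervals by gaps of length $g|I|$, for a fixed $g\in(0,1)$. Let $a(\xi)$ be the point common to the intervals of the words $\ell^i(\xi)$. Let $c(\xi)=(1,v(\xi))/|(1,v(\xi))|$, and let $\cA$ be the closure of the set of triples $(\xi,c(\xi),a(\xi))$.

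Fix $\xi$ as in (b). Let $N$ be the least integer with $\tau^N\le\eps/(2\sqrt n)$. For small $\eps$,
\begin{equation}\label{size}
\theta^{2N}\ge\lambda_N(\xi)\ge\big(\tau\eps/(2\sqrt n)\big)^{\gamma_0},
\end{equation}
and in particular $\rho_N\ge4\eps$. Given $(z,c,a)$, choose $z'\in Q$ whose triple $(z',c',a')$ is within $2\eps^2$ of it. By \eqref{kkt},
$$\xi-z'=sc''+\mu x,\qquad c''=c+(z-z')/s,\qquad |c''-c'|\le4\eps\le\rho_N .$$
Let $i$ be the first index at which the letters of $z'$ and $\xi$ differ, or $i=N$ if their first $N$ letters agree.

If $\ell^i(z')<\ell^i(\xi)$, then $a'\le a(\xi)-\alpha g\lambda_{i-1}(\xi)$, while $\ip{c'}x\le1$.

Otherwise we claim that $|x-c'|>\rho_i$. If not, \eqref{cap} places $\xi-z'$ in $\Gamma(v(z'),\theta^i/3)$, with time coordinate at least $\tau^N$. Then (a) gives $\ell^i(z')\le\ell^i(\xi)$. Equality is excluded by the choice of $i$ if $i<N$, and by (a) if $i=N$. This contradiction proves the claim. It follows that
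$$\ip{c'}x\le1-\tfrac12|x-c'|^2\le1-2\alpha\theta^{2i-2}\le1-2\alpha\lambda_{i-1}(\xi),$$
while $a'\le a(\xi)+\alpha\lambda_{i-1}(\xi)$.

In both cases $a'+\ip{c'}x\le a(\xi)+1-\alpha g\lambda_N(\xi)$. Replacing $(c',a')$ by $(c,a)$ costs at most $4\eps^2$. Since $\gamma_0<\gamma<1$, \eqref{size} completes the proof. \findemo

\begin{cor}\label{bilinear}
Take $K=\cA$ and $y=(z,c,a)$, let $C$ be the unit ball, and set
$$h(y,x)=\ip zx,\qquad f(y,x)=2+a+\ip cx .$$
For almost every $\xi\in Q$ we have $V^+(\xi)=V^-(\xi)=3+a(\xi)$, and \eqref{slow} holds.
\end{cor}
\preuve At $y=(\xi,c(\xi),a(\xi))$ the follower is indifferent, so $V^+(\xi)\ge3+a(\xi)$. Lemma \ref{ball} and Proposition \ref{rays} give $V_\eps(\xi)\le3+a(\xi)-\eps^\gamma$ for small $\eps$. By Corollary \ref{ae}, $V_\eps\to V^+=V^-$ almost everywhere. \findemo

It remains to build cone systems. Slopes will be given by \emph{digits} $\kappa_1,\kappa_2,\ldots\in[-\frac12,\frac12]^{n-1}$. We put $v^i=\sum_{j=1}^i\theta^{j-1}\kappa_j$, with $v^i=0$ for $i\le0$, and $v=\lim v^i$. Then $|v-v^i|_\infty\le\frac23\theta^i$ for $i\ge0$. Hence $|v|_\infty\le1$ and, for $i\ge1$,
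\begin{equation}\label{nest}
\Gamma(v,\theta^i/3)\subset\Gamma(v^i,\theta^i)\subset\Gamma(v^{i-1},\theta^{i-1}).
\end{equation}

\subsection{Two follower variables}

Taking the digits of $t$ as letters would give exponent $1$. We do better by creating a region that no ray of the same stage enters, so that it can reuse letters from earlier times.

\begin{prop}\label{plane}
For every $n\ge2$ there is a cone system of some exponent $\gamma_0<1$.
\end{prop}
\preuve It suffices to treat $n=2$; further coordinates can be ignored and given slope zero. Let $\|u\|=\dist(u,2\Z)$. We split the strip $[0,1)\times\R$ into
$$R_-=\{\|u\|<(t-\tfrac12)/4\},\qquad R_+=\{\|u\|>\tfrac12-t/4\},$$
and the remainder $R_0$. Set $\kappa=0$ on $R_-\cup R_+$. On $R_0$ set $\kappa=\frac12$ if $u\in2\Z+[0,\frac12]$, and $\kappa=-\frac12$ otherwise. Let $1/\tau$ be a large even integer. Define a letter $b\in\{0,\dots,1/\tau\}$ by
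$$b=\lfloor t/\tau\rfloor-\frac1{2\tau}\ \mbox{ on }R_-,\qquad b=\lfloor t/\tau\rfloor\ \mbox{ on }R_0,\qquad b=\lfloor t/\tau\rfloor+1\ \mbox{ on }R_+ .$$

Let $Z,Z'$ be points of the strip with $Z'-Z\in\Gamma(\kappa(Z),\theta)$. The regions $R_-$ and $R_+$ widen on each side at speed $1/4>\theta$. So if $Z$ lies in one of them, $Z'$ lies in the same one. From $Z\in R_0$ the ray moves away from the nearest even integer at speed at least $15/32$, and by a total distance less than $17/32$. So either $Z'\in R_+$, or $Z'\in R_0$ and $\kappa(Z')=\kappa(Z)$. In all cases $b(Z')\ge b(Z)$, and equality implies that $Z$ and $Z'$ have the same $\kappa$ and the same $\lfloor t/\tau\rfloor$.

Given shifts $\omega_i\in[0,2)$, define recursively
$$Z_i(\xi)=\Big(t\tau^{1-i}-\lfloor t\tau^{1-i}\rfloor,\ (\tau\theta)^{1-i}\big(u-tv^{i-1}(\xi)\big)+\omega_i\Big),\qquad
\ell_i=b(Z_i),\quad\kappa_i=\kappa(Z_i).$$
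We claim that $\xi'-\xi\in\Gamma(v^i(\xi),\theta^i)$ implies $\ell^i(\xi')\ge\ell^i(\xi)$, with equality only if the two points have the same $v^i$ and the same $\lfloor t\tau^{-i}\rfloor$. This is clear for $i=0$. For the inductive step, by \eqref{nest} we need only consider the case where the words of length $i-1$ agree. Then $Z_i(\xi')-Z_i(\xi)\in\Gamma(\kappa_i(\xi),\theta)$, and the preceding paragraph applies. The claim and \eqref{nest} give (a).

Give each of the $1/(2\tau)$ lowest letters the weight $\frac{17}{16}\tau$, and each other letter the weight $\frac{15}{16}\tau/(1+3\tau)$. The sum is less than $1$, and for small $\tau$ each weight is at most $\theta^2$. Let $Z$ be uniform in $[0,1)\times[0,2)$. The region $R_-$ has probability $1/32$, so the lowest letters have total probability at least $17/32-\tau$. Therefore
$$\liminf_{\tau\to0}\ \mathbb E\log\frac{w_{b(Z)}}\tau\ \ge\ \frac{17}{32}\log\frac{17}{16}+\frac{15}{32}\log\frac{15}{16}>0 .$$
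Fix $\tau$ and $\gamma_0<1$ with $\mathbb E\log w_{b(Z)}>\gamma_0\log\tau$.

Now take $\xi$ and the $\omega_i$ independent and uniform. The second coordinates of the $Z_i$, modulo $2$, are then independent, uniform, and independent of $\xi$. The first coordinates are the successive shifts of the expansion of $t$ in base $1/\tau$. So the sequence $(\ell_i)$ is stationary and ergodic. By the ergodic theorem and Fubini's theorem, (b) holds for almost every choice of the shifts. \findemo

\subsection{Many follower variables}

Let $n$ be large, and set
$$m=\lceil2\log_2n\rceil,\qquad J=\Big\lfloor\frac{n-1}{2m}\Big\rfloor-1,\qquad d=m(J+1),\qquad\tau=2^{-J}.$$
We index the coordinates of $U\in\R^d$ by $(j,l)$, with $0\le j\le J$ and $1\le l\le m$. Block $j$ will focus the rays at times near $2^{-j}$. Let $\mathcal K=(\theta\Z\cap[-\frac12,\frac12))^d$, and let $\kappa(U)$ be the unique element of $\mathcal K$ with
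$$2^jU_{j,l}+\kappa(U)_{j,l}\in\Z+[0,\theta)\qquad\mbox{for all }j,l .$$
Define the $\Z^d$-periodic sets
\begin{align*}
H&=\{U\mid \mbox{for some }j,\ \dist(2^jU_{j,l},\Z)\le\tfrac14\mbox{ for all }l\},\\
G(\rho)&=\{U\mid \dist(U_{j,l},2^{-j}\theta\Z)\le\rho\mbox{ for some }j,l\}.
\end{align*}
If $U\notin G(\rho)$ and $|U'-U|_\infty\le\rho$, then $\kappa(U')=\kappa(U)$. The densities of $H$ and $G(2\tau^2)$ are at most $(J+1)2^{-m}$ and $256m\tau$. Their sum $\pi_n$ therefore satisfies
\begin{equation}\label{rare}
n\pi_n\to0\qquad\mbox{as }n\to\infty .
\end{equation}

\begin{lemme}\label{focus}
If $\tau\le s\le1$ and $|v-\kappa(U)|_\infty\le\theta$, then $U+sv\in H$.
\end{lemme}
\preuve Choose $j\in\{0,\dots,J\}$ with $2^js\in[\frac23,\frac43]$. In each coordinate of block $j$,
$$2^j(U+sv)=(2^jU+\kappa)+(2^js-1)\kappa+2^js(v-\kappa).$$
This is within $\theta+\frac16+\frac43\theta<\frac14$ of an integer. \findemo

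So from every point a cone of fixed aperture runs inside the small set $H$ over $J$ dyadic scales. We now iterate this.

\begin{prop}\label{high}
For all large $n$ there is a cone system of exponent $\gamma_0=10.5/J$.
\end{prop}
\preuve \emph{Notation.} Since $2d\le n-1$, we can choose two disjoint groups of $d$ coordinates of $u$, one for odd stages and one for even stages. Let $P_i:\R^{n-1}\to\R^d$ be the projection on the group of stage $i$. The digit $\kappa_i$ will be an element of $\mathcal K$ placed in that group, with zeros elsewhere. Thus
\begin{equation}\label{alternate}
P_iv^{i-1}=P_iv^{i-2}.
\end{equation}
Put $\kappa_0=0$. The alphabet consists of a lowest letter $0$ and of the \emph{marks} $(q,\kappa,\kappa')\in\{0,\dots,2^J-1\}\times\mathcal K^2$. Marks are ordered lexicographically, using any fixed order on $\mathcal K$.

We work on $\Omega=[0,1)\times\R^{n-1}$. At stage $i$ each point of $\Omega$ has $i$ letters and $i$ digits. Stage $i+1$ appends a letter and a digit. It may also revise digit $i$, but it changes nothing else. Given shifts $\omega_i\in[0,1)^d$, put
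$$U_i(\xi)=(\tau\theta)^{1-i}P_i\big(u-tv^{i-2}(\xi)\big)+\omega_i\qquad(i\ge1).$$
The digits in this formula are final after stage $i-1$. We maintain the following properties at stage $i$.
\begin{enumerate}
\item[(I)] If $\xi,\xi'\in\Omega$ and $\xi'-\xi\in\Gamma(v^i(\xi),\theta^i)$, then $\ell^i(\xi')\ge\ell^i(\xi)$. In case of equality, $t'-t<\tau^i$ and the first $i-1$ digits of the two points agree.
\item[(II)] For $i\ge1$, the digit $\kappa_i(\xi)$ is $\kappa(U_i(\xi))$ if $\ell_i(\xi)=0$, and the last entry of the mark $\ell_i(\xi)$ otherwise.
\end{enumerate}
They hold trivially at stage $0$. In the case of equality in (I), with $i\ge1$, \eqref{nest} and \eqref{alternate} give
\begin{equation}\label{move}
|U_i(\xi')-U_i(\xi)|_\infty\le\tau^{1-i}(t'-t).
\end{equation}

\emph{From stage $i$ to stage $i+1$.} For each $\xi$ put
$$\tilde\kappa(\xi)=\kappa(U_{i+1}(\xi)),\qquad
\tilde\Gamma(\xi)=\xi+\Gamma\big(v^i(\xi)+\theta^i\tilde\kappa(\xi),\theta^{i+1}\big),$$
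where $\tilde\kappa$ is placed in the group of stage $i+1$. By \eqref{nest}, property (I) applies to all points of $\tilde\Gamma(\xi)\cap\Omega$. Call $\xi$ \emph{critical} if $i\ge1$ and $U_i(\xi)\in G(\tau^2)$. Say that $\xi$ \emph{reaches} $\xi'\in\Omega$ if the following three conditions hold:
$$\xi'\in\tilde\Gamma(\xi);\qquad \ell^i(\xi')=\ell^i(\xi);\qquad t'-t\ge\tau^{i+1}\ \mbox{ or }\ \xi\mbox{ is critical}.$$
In that case $\xi$ leaves on $\xi'$ the mark
$$\big(\lfloor(t'-t)\tau^{-i-1}\rfloor,\ \kappa_i(\xi),\ \tilde\kappa(\xi)\big),$$
whose first entry is less than $2^J$ by (I).

If no point reaches $\xi'$, we append to $\xi'$ the letter $0$ and the digit $\tilde\kappa(\xi')$. Otherwise we append the largest mark left on $\xi'$, and we take its last two entries as digits $i$ and $i+1$. We call a point $\xi$ that leaves this mark a \emph{source} of $\xi'$. By (I), the digits of $\xi'$ are now the stage $i$ digits of its source, followed by $\tilde\kappa(\xi)$.

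Property (II) clearly holds at the new stage. To check (I), let $\xi''=(t'',u'')\in\Omega$ satisfy $\xi''-\xi'\in\Gamma(v^{i+1}(\xi'),\theta^{i+1})$.

Suppose first that $\ell_{i+1}(\xi')=0$. Then $\xi''\in\tilde\Gamma(\xi')$, and $\ell^{i+1}(\xi'')\ge\ell^{i+1}(\xi')$ because $0$ is the lowest letter. If equality holds, no point reaches $\xi''$. So $t''-t'<\tau^{i+1}$, the point $\xi'$ is not critical, and neither point has had a digit revised. Their first $i-1$ digits agree by (I). If $i\ge1$, digit $i$ agrees as well, by (II). Indeed, either it is read from their common letter $\ell_i$, or that letter is $0$. In the latter case \eqref{move} gives $|U_i(\xi'')-U_i(\xi')|_\infty<\tau^2$, while $U_i(\xi')\notin G(\tau^2)$.

Suppose next that $\xi'$ has a source $\xi$. By convexity of the cone, $\xi''\in\tilde\Gamma(\xi)$. Hence $\ell^i(\xi'')\ge\ell^i(\xi)=\ell^i(\xi')$. If equality holds, $\xi$ reaches $\xi''$. The mark it leaves there is at least $\ell_{i+1}(\xi')$, and is strictly larger if $t''-t'\ge\tau^{i+1}$. Finally, suppose that the new words of $\xi'$ and $\xi''$ are equal. Their first $i-1$ digits are those of $\xi$, and digit $i$ is read from their common mark. This proves (I).

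\emph{Property (a).} Fix $\xi$ and $i$. Let $\xi^\circ$ be a source of $\xi$ at stage $i+1$, or $\xi$ itself if there is none. The first $i$ final digits of $\xi$ are the stage $i$ digits of $\xi^\circ$. Moreover $\xi$ lies in the stage $i$ cone of $\xi^\circ$, and $\ell^i(\xi)=\ell^i(\xi^\circ)$. By \eqref{nest} and convexity, that cone contains $\xi+\Gamma(v(\xi),\theta^i/3)$. So (a) follows from (I) applied at $\xi^\circ$.

\emph{Property (b).} Suppose that $\xi$ reaches $\xi'$ at stage $i+1$. If $t'-t\ge\tau^{i+1}$, put $s=(t'-t)\tau^{-i}\in[\tau,1)$. By (I) and \eqref{alternate},
$$U_{i+1}(\xi')=U_{i+1}(\xi)+sv\qquad\mbox{for some $v$ with }|v-\kappa(U_{i+1}(\xi))|_\infty\le\theta .$$
Lemma \ref{focus} gives $U_{i+1}(\xi')\in H$. If $t'-t<\tau^{i+1}$, then $\xi$ is critical, and \eqref{move} gives $U_i(\xi')\in G(2\tau^2)$. Thus, for $i\ge1$,
\begin{equation}\label{bad}
\ell_{i+1}(\xi')\ne0\quad\Longrightarrow\quad U_{i+1}(\xi')\in H\ \mbox{ or }\ U_i(\xi')\in G(2\tau^2).
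\end{equation}

Take the $\omega_i$ independent and uniform. On bounded sets, each stage is a semialgebraic function of the point and of finitely many shifts, because sources lie at bounded distance. So all these functions are measurable. For fixed $\xi'$, the vector $U_i(\xi')-\omega_i$ depends only on $\omega_1,\dots,\omega_{i-1}$. Hence the $U_i(\xi')$ are independent and uniform modulo $\Z^d$. By \eqref{bad}, the law of large numbers and Fubini's theorem, we can fix the shifts so that, at almost every point, the nonzero letters have upper frequency at most $\pi_n$.

There are $2^J32^{2d}\le2^{6n}$ marks. Give the letter $0$ the weight $\theta^2=2^{-10}$, and each mark the weight $2^{-10-6n}$. The sum is at most $2^{-9}$. Almost everywhere,
$$\limsup_{N\to\infty}\frac{-\log_2\lambda_N}N\le10+6n\pi_n .$$
By \eqref{rare} this is less than $10.5$ for large $n$. Since $\tau=2^{-J}$, property (b) follows. \findemo

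Propositions \ref{plane} and \ref{high}, together with Corollary \ref{bilinear}, prove Theorem \ref{main}(ii). For large $n$ we take $\gamma=11/J=(44+o(1))(\log_2n)/n$.

\begin{rem}\label{onestage}\rm
One stage already gives an explicit example in which $\eps$ must be exponentially small. For $z=(t,u)\in Q$, let $c$ be the unit vector with slope $\kappa(P_1u)$. Let $K$ be the closure of the set of these pairs $(z,c)$; it is a finite union of boxes. Take $h=\ip zx$ and $f=2+\ip cx$ on the unit ball. Then $V^-=V^+=3$ almost everywhere in $Q$.

Let $\eps\ge2\sqrt n\,2^{-J}$ and $\xi\in Q$. If a penalized reply satisfies $|x-c|\le\rho_1$, then \eqref{kkt}, \eqref{cap} and Lemma \ref{focus} place the first group of coordinates of $\xi$ in the closed set $H$. So, outside a subset of $Q$ of measure at most $1/n$,
$$V^-(\xi)-V_\eps(\xi)\ge\frac{\rho_1^2}2=\frac{\theta^2}{288n}\qquad\mbox{for all }\eps\ge2\sqrt n\,2^{-J}.$$
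\end{rem}

\subsection{Smooth data on a cube}

We now prove Theorem \ref{main}(iii). The idea is to parametrize $\cA$ by points at which a smooth map is very flat, and to charge the leader for leaving these points. The flat map is a version of Whitney's example \cite{Wh}, built from sums of Cantor sets as in \cite{Gr}.

\begin{lemme}\label{whitney}
Let $R\ge2$ and $q\ge1$ be integers. There are a map $\zeta:[0,1]^{2Rq}\to[-1,1]^q$ of class $C^{R-1}$, a compact set $\Sigma$ with $\zeta(\Sigma)=[-1,1]^q$, and a constant $B$ such that $|\zeta(y)-\zeta(y')|\le B|y-y'|^R$ whenever $y'\in\Sigma$.
\end{lemme}
\preuve On the middle-third Cantor set $\mathcal C$ put
$$\phi\Big(\sum_{i\ge1}2b_i3^{-i}\Big)=\sum_{i\ge1}b_i2^{-2R(i-1)},\qquad b_i\in\{0,1\}.$$
Two points that first differ at digit $i$ are at least $3^{-i}$ apart, and their images are $O(4^{-Ri})$ apart. Extend $\phi$ across each gap by an affine copy of a fixed smooth monotone step that is constant near its ends. Then $|\phi(s)-\phi(s')|=O(|s-s'|^R)$ for $s'\in\mathcal C$. Off $\mathcal C$, the derivative of order $j$ is $O(\dist(s,\mathcal C)^{R-j})$ for $1\le j<R$. So $\phi$ is $C^{R-1}$.

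The function $\sum_{l=1}^{2R}2^{-l}\phi(y_l)$ takes values in $[0,1]$. It maps $\mathcal C^{2R}$ onto $[0,1]$ by interleaving binary digits. Rescale it to $[-1,1]$ and take the product of $q$ copies. \findemo

\begin{theo}\label{smooth}
Let $\gamma$ be as in Proposition \ref{rays}, let $r\ge1$ be an integer and let $\eta>0$. There is a problem with $K=[0,1]^{4n(2n+1)(r+1)}$, with $C$ the unit ball, and with $f,h$ of class $C^r$ and affine in $x$, for which \eqref{slow} holds for all $\xi\in Q$ outside a set of measure at most $\eta$.
\end{theo}
\preuve Corollaries \ref{ae} and \ref{bilinear} force $\gamma\ge1/n$. Let $\beta=1/(2n)$, so that $\beta<1/(n+1)$. Apply Lemma \ref{whitney} with $R=2n(r+1)$ and $q=2n+1$. Write $\zeta(y)=(z_y,c_y,a_y)$, and put
$$\Sigma_0=\Sigma\cap\zeta^{-1}(\cA),\qquad \delta(y)=\dist(\zeta(y),\cA).$$
Then $\zeta(\Sigma_0)=\cA$ and $\delta(y)\le B\dist(y,\Sigma_0)^R$.

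There is a function $\Delta$ comparable to $\dist(\cdot,\Sigma_0)$ and smooth off $\Sigma_0$, whose derivatives of order $j$ are $O(\Delta^{1-j})$ \cite[Ch.~VI, Thm.~2]{St}. So $\Delta^{r+1}$ is $C^r$. A suitable multiple $\psi$ of it vanishes on $\Sigma_0$ and satisfies $\psi(y)\ge\delta(y)^\beta$.

Let $V_{\cA}^{+,\delta}$ denote the relaxed optimistic value of the problem of Corollary \ref{bilinear}. By Corollary \ref{ae}, we can choose $\Lambda$ so large that, for $\xi\in Q$ outside a set of measure at most $\eta$,
\begin{equation}\label{modulus}
V_{\cA}^{+,2\delta}(\xi)+2\delta\le3+a(\xi)+\Lambda\delta^\beta\qquad\mbox{for }0<\delta\le\max_y\delta(y).
\end{equation}
Define
$$h(y,x)=\ip{z_y}x,\qquad f(y,x)=b_0+a_y+\ip{c_y}x-(\Lambda+1)\psi(y),$$
with $b_0$ so large that $f\ge1$. Fix $\xi$ satisfying \eqref{modulus} and the conclusion of Proposition \ref{rays}. A point of $\Sigma_0$ mapped to $(\xi,c(\xi),a(\xi))$ shows that $V^+(\xi)\ge b_0+a(\xi)+1$.

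Let $\eps$ be small. If $\delta(y)\le\eps^2$, Lemma \ref{ball} and Proposition \ref{rays} give
\begin{equation}\label{final}
\varphi_\eps(y,\xi)\le b_0+a(\xi)+1-\eps^\gamma .
\end{equation}
If $\delta=\delta(y)>\eps^2$, take $x\in\cS(y,\xi)$. It is a $2\delta$-optimal reply to the triple of $\cA$ nearest to $\zeta(y)$. Hence $2+a_y+\ip{c_y}x\le V_{\cA}^{+,2\delta}(\xi)+2\delta$. By Lemma \ref{basic} and \eqref{modulus},
$$\varphi_\eps(y,\xi)\le f(y,x)\le b_0+a(\xi)+1-\delta^\beta .$$
Since $\delta^\beta\ge\eps^{1/n}\ge\eps^\gamma$, \eqref{final} holds again. Thus $V^+(\xi)-V_\eps(\xi)\ge\eps^\gamma$. Finally $V^+=V^-$ almost everywhere by Corollary \ref{ae}. \findemo

\begin{rem}\label{anymethod}\rm
In these examples $h$ and $h+\eps f^2$ are both convex in $x$, and they differ by $O(\eps)$ in the $C^r$ norm. Wherever \eqref{slow} holds, their optimistic values differ by at least $\eps^\gamma$, and so do their pessimistic values. A method that knows the follower's cost only within $\delta$ therefore cannot guarantee an error $o(\delta^\gamma)$. By \eqref{chain}, the same lower bound applies to the relaxation by $\delta$-optimal replies.

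Conversely, a uniform error $\delta$ in $h$ keeps both values between $V^{-,2\delta}$ and $V^{+,2\delta}$. By Corollary \ref{ae}, the resulting error is almost everywhere $o(\delta^\beta)$ for all $\beta<1/(n+1)$. So in the worst case each correct digit of the value asymptotically requires between $\Omega(n/\log n)$ and $n+1$ correct digits of the follower's cost.
\end{rem}

\section{Conclusion}

For convex ill-posed bilevel problems, a random linear term in the follower's cost yields a power rate of regularization without any Hoffman-type hypothesis. The rate is linear if the leader's objective depends on the reply through one fixed linear form. It is also linear if the feasible sets are semialgebraic and the data are smooth enough relative to the number of leader variables. In general the exponent can be as small as $1/n$, up to a logarithmic factor, and no fixed finite smoothness prevents this.

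We have not determined whether the logarithm is necessary, nor the exact worst exponent for any $n\ge2$. Our examples use a ball as the follower's feasible set, and the corresponding question for polytopes is left open.

\end{document}
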